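# Margins of Safe Feedback Beyond Linear Gains: Optimal Filters, Real-Axis Bounds, and Exact Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestres, Mousavi, Ong, and Ames minimize the input sensitivity peak of a linear system over the linear gains that globally satisfy high-order control barrier function (HOCBF) constraints. We ask how far arbitrary causal controllers can lower this peak. We assume that the plant is stabilizable and that some linear gain, not necessarily stabilizing, satisfies the constraints. We first show that static minimum-norm safety filters approach the optimum, and that linear gains already do so for box constraints. For one input and one minimum-phase constraint, the improvement can be arbitrarily large. The linear value is the supremum of the sensitivity function over the right half-plane, whereas the optimal value lies between its supremum $\rho$ over the positive real axis and $8^n\rho$, where $n$ is the state dimension. We prove that an exponential factor is necessary. Finally, we compute the optimum exactly for integrator chains with a minimum-phase constraint, for a family with no safe stabilizing linear gain, and for a resonant family in the limit of light damping.

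## I. Introduction

Control barrier functions (CBFs) enforce safety through pointwise constraints on the input, usually by means of a safety filter. In applications such as flight control, the resulting loop must also have certified stability margins. For linear plants with affine constraints, [1] obtains such certificates by restricting attention to linear gains. It characterizes those that satisfy the HOCBF constraints of [2] globally, and minimizes their sensitivity peak through a linear matrix inequality (LMI).

However, this leaves open whether a poor margin is caused by the constraints or by linearity. The work [3] studies margins of the active mode of a filter, and [4] computes margins for each activation pattern. The work [5] constructs costs for which suitably modified filters are optimal. None of these bounds the sensitivity of all safe controllers.

On the other hand, the slack of a CBF constraint is a nonnegative virtual input [6]. Nonnegative inputs can control oscillatory modes but are obstructed by real ones [7], and positive real zeros cause safety filters to diverge [8]. These results are qualitative. The closest quantitative work we know is [9], where the *largest* $L^2$ gain of a stable system on nonnegative signals is shown to be within $\sqrt2$ of its usual gain. Our problem involves the *smallest* gain on such signals, which behaves very differently.

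This paper makes four contributions. First, we show that minimum-norm safety filters, with a suitable nominal controller, approach the best sensitivity of any causal safe controller. Second, when the constraints leave a cone of inputs with nonempty interior, we bound this optimum using the sensitivity function on the positive real axis. For one input and one constraint we also give a corresponding lower bound. Third, we show that the exponential dependence of the upper bound on the dimension and on unstable zeros is necessary. Fourth, we find the exact optimum for a resonant family as its damping vanishes, and show that it depends on the arithmetic of the resonant frequencies.

*Notation:* We write $|\cdot|$ for the Euclidean and induced matrix norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2[0,\infty)$. The Laplace transform of $f$ is $\hat f$, and $\|G\|_\infty=\sup_{\operatorname{Re}s>0}|G(s)|$. We set $a_\pm=\max\{\pm a,0\}$, entrywise for vectors. The time average of an almost periodic function is $\operatorname{av}(\cdot)$. For $\gamma>1$ we let $c_\gamma=\gamma^2/(\gamma^2-1)$. GES means globally exponentially stable.

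## II. Background

### A. Linear systems with affine constraints

Consider a plant with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, and matched disturbance $w$:
$$\dot x=Ax+Bv,\qquad v=u+w. \tag{1}$$
For $i=1,\dots,p$, let $h_i(x)=c_i^\top x+d_i$ have relative degree $r_i$. Given positive slopes $\alpha_{i,l}$, put $\Phi_i(s)=\prod_{l=1}^{r_i}(s+\alpha_{i,l})$. The HOCBF constraints are
$$\tilde Cx+L^\top u+\beta\ge0, \tag{2}$$
where the $i$-th rows of $\tilde C$, $L^\top$, and $\beta$ are $c_i^\top\Phi_i(A)$, $c_i^\top A^{r_i-1}B$, and $\Phi_i(0)d_i$. By [1, Props. 2 and 3], $u=-Kx$ satisfies (2) everywhere if and only if $\beta\ge0$ and $K\in\mathcal K=\{K:L^\top K=\tilde C\}$.

**Throughout, we assume that $(A,B)$ is stabilizable, $\beta\ge0$, and $\mathcal K\neq\emptyset$.** The last condition is automatic when $L$ has independent columns. For $K\in\mathcal K$, define
$$A_K=A-BK,\qquad S_K(s)=I-K(sI-A_K)^{-1}B,\qquad \mathcal U=\{\mu:L^\top\mu\ge0\}.$$
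With $\mu=u+Kx$ and $f=w+\mu$, the constraints become $L^\top\mu+\beta\ge0$, and
$$\dot x=A_Kx+Bf,\qquad v=f-Kx. \tag{3}$$

We call $m=p=1$ the *scalar case*. There $K$ is unique and $S_K(s)=\det(sI-A)/\det(sI-A_K)$. After a sign change, $\mathcal U=[0,\infty)$. The constraint is *minimum phase* if $A_K$ is Hurwitz.

### B. Sensitivity of safe controllers

The LMI in [1, Prop. 7] computes
$$\gamma_{\rm lin}=\inf\{\|S_K\|_\infty:K\in\mathcal K,\ A_K\text{ Hurwitz}\}\ge1,$$
where $\inf\emptyset=\infty$. We compare it with the following class, which allows nonlinearity, memory, and measurement of the disturbance.

**Definition 1** *(Safe strategy):* A safe strategy with gain $\gamma$ is a causal map $w\mapsto u[w]$ on $L^2$ such that, for some constant $c$ and all $w$, the solution of (1) from $x(0)=0$ satisfies (2) almost everywhere, $\|v\|\le\gamma\|w\|$, and $\|x\|\le c\|w\|$. We let $\gamma^\star$ be the infimum of the $\gamma>1$ for which such a strategy exists. ⋄

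Clearly $\gamma^\star\le\gamma_{\rm lin}$. As in [1], the constraints are imposed at all states, they guarantee safety of the nominal plant, and the margins concern stability.

**Problem 1.** Find a class of static feedback laws that approaches $\gamma^\star$.

**Problem 2.** Determine how far $\gamma^\star$ can lie below $\gamma_{\rm lin}$, and what limits it.

## III. Margin-Optimal Safety Filters

We begin by showing that the offsets do not affect the optimum.

**Lemma 1** *(Removing the offsets):* If a safe strategy with gain $\gamma$ exists, then one exists with $\mu(t)\in\mathcal U$ almost everywhere.

*Proof.* The maps $u_k[w]=u[kw]/k$, $k\in\mathbb N$, are safe strategies for the offset $\beta/k$, with the same $\gamma$ and $c$. They lie in the product over $w$ of the weakly compact balls $\{u:\|u+w\|\le\gamma\|w\|\}$, so they have a cluster point. Causality, the state bound, and (2) with offset $\beta/k_0$ are closed convex conditions, hence weakly closed, and they hold for all $k\ge k_0$. The cluster point therefore satisfies them for every $k_0$. ∎

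The minimum-norm safety filter of a nominal controller $k_{\rm nom}$ is
$$k(x)=\arg\min\{|u-k_{\rm nom}(x)|:u\text{ satisfies (2)}\}. \tag{4}$$
The next result solves Problem 1. Its proof combines the Hamilton–Jacobi approach to $L^2$ gain [10] with convex Lyapunov functions, in the spirit of [11].

**Theorem 2** *(Safety filters are margin-optimal):* Let $\gamma>\gamma^\star$. There exist $\epsilon>0$ and a convex, positive definite function $V$, positively homogeneous of degree two and with Lipschitz gradient, such that the filter (4) with $k_{\rm nom}=-\frac12B^\top\nabla V$ is globally Lipschitz and satisfies
$$\dot V+|v|^2\le\gamma^2|w|^2-\epsilon|x|^2\qquad\text{for all }x,w. \tag{5}$$
In particular, it renders the origin GES and has gain at most $\gamma$.

*Proof.* Fix $K\in\mathcal K$ and a strategy as in Lemma 1 with gain $\gamma_0<\gamma$. Choose $\epsilon>0$ with $\gamma_1^2:=\gamma_0^2+2\epsilon c^2<\gamma^2$.

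*Step 1: initial states.* Consider the states $x_0$ from which some $\mathcal U$-valued $\mu\in L^2$ gives $x\in L^2$ when $w=0$. They form a convex cone containing the stable subspace of $A_K$.

If $x_0$ is in the controllable subspace, choose $w$ supported on $[0,1]$ with $\int_0^1e^{-A_Kt}Bw\,dt=x_0$, and let $\mu$ be the response of the strategy. The trajectory from $x_0$ driven by $\mu$ alone agrees for $t\ge1$ with that of the strategy, so it is in $L^2$. By stabilizability, the cone is all of $\mathbb R^n$.

*Step 2: a convex value function.* Define
$$W(x_0)=\inf_{\mu[\cdot]}\ \sup_{w\in L^2}\int_0^\infty\big(|v|^2+2\epsilon|x|^2-\gamma^2|w|^2\big)dt,$$
where $x(0)=x_0$ and $\mu[\cdot]$ ranges over causal maps into $\mathcal U$-valued $L^2$ functions. Adding the control of Step 1 to the given strategy bounds the integral by $(C+\gamma_1\|w\|)^2-\gamma^2\|w\|^2$ for some $C=C(x_0)$. Hence $W<\infty$.

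For each $w$, the integral is jointly convex in $(x_0,\mu[\cdot])$, so $W$ is convex. Scaling shows that it is positively homogeneous of degree two. It is positive definite because $w=0$ is allowed and $|x_0|^2=-2\int_0^\infty x^\top(Ax+Bv)\,dt$ whenever $x,v\in L^2$.

*Step 3: the Hamilton–Jacobi inequality.* For $\xi\in\mathbb R^n$, put $q=\frac12B^\top\xi$ and
$$\mathcal H(x,\xi)=\xi^\top Ax-|q|^2+c_\gamma\operatorname{dist}(Kx-q,\mathcal U)^2.$$
We claim that $\mathcal H(x_0,\xi)\le-2\epsilon|x_0|^2$ for every $\xi\in\partial W(x_0)$.

Take a $T^2$-optimal strategy from $x_0$, and let $w$ equal a constant $w_0$ on $[0,T]$. By causality, $x(T)$ does not depend on the continuation of $w$. The supremum over continuations gives
$$\int_0^T\big(|v|^2+2\epsilon|x|^2-\gamma^2|w_0|^2\big)dt+W(x(T))\le W(x_0)+T^2.$$
Since $W\ge0$, the integral $\int_0^T|v|^2dt$ stays bounded as $T\to0$. Thus $\sup_{t\le T}|x(t)-x_0|\to0$. Now use $W(x(T))-W(x_0)\ge\int_0^T\xi^\top(Ax+Bv)\,dt$ and
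$$\xi^\top Bv+|v|^2=|v+q|^2-|q|^2\ge\operatorname{dist}(Kx-q-w_0,\mathcal U)^2-|q|^2.$$
Dividing by $T$ and letting $T\to0$ yields
$$\xi^\top Ax_0-|q|^2+\operatorname{dist}(Kx_0-q-w_0,\mathcal U)^2-\gamma^2|w_0|^2\le-2\epsilon|x_0|^2.$$
Let $e$ be $Kx_0-q$ minus its projection onto $\mathcal U$, and choose $w_0=-e/(\gamma^2-1)$. The distance above is then $c_\gamma|e|$, and the last two terms on the left sum to $c_\gamma|e|^2$. This proves the claim.

*Step 4: smoothing.* Let $V(x)=\min_z\{W(z)+|x-z|^2/(2\delta)\}$ be the Moreau envelope of $W$ [12]. It is convex, positive definite, and homogeneous, and its gradient is Lipschitz. If $z$ is the minimizer, then $\xi=\nabla V(x)$ satisfies $\xi\in\partial W(z)$ and $x=z+\delta\xi$.

Homogeneity of $W$ gives $|\xi|\le C|z|$ with $C$ independent of $\delta$. Hence $\mathcal H(x,\xi)-\mathcal H(z,\xi)$ and $|x|^2-|z|^2$ are $O(\delta|z|^2)$. For small $\delta$,
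$$\mathcal H(x,\nabla V(x))\le-\epsilon|x|^2\qquad\text{for all }x. \tag{6}$$

*Step 5: the filter.* Let $q=\frac12B^\top\nabla V(x)$. The vector $k(x)+Kx$ is the projection of $Kx-q$ onto the fixed polyhedron $\{\mu:L^\top\mu+\beta\ge0\}$, which contains $\mathcal U$. So $k$ is Lipschitz and $|k+q|\le\operatorname{dist}(Kx-q,\mathcal U)$. Using $|a+w|^2\le c_\gamma|a|^2+\gamma^2|w|^2$, we get
$$\dot V+|v|^2=\nabla V^\top Ax-|q|^2+|k+q+w|^2\le\mathcal H(x,\nabla V)+\gamma^2|w|^2,$$
and (5) follows from (6). ∎

Inequality (5) certifies the usual gain margin. If $v=g(t)u$ with $g(t)\in[\frac{\gamma}{\gamma+1},\frac{\gamma}{\gamma-1}]$, then $\gamma|w|\le|v|$, and the origin remains GES.

For box constraints, $\mathcal U$ is a subspace. We then recover the classical optimality of static linear gains in $H_\infty$ state feedback (cf. [13]).

**Proposition 3** *(Box constraints):* If $\mathcal U$ is a subspace, then $\gamma^\star=\gamma_{\rm lin}$.

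*Proof.* Let $\gamma>\gamma^\star$ and let $V$ satisfy (6). Now $\mathcal H$ is a quadratic form, so
$$x^\top\dot Px=\mathcal H(x,2Px)+\epsilon|x|^2,\qquad P(0)=0,$$
is a Riccati equation for a symmetric matrix $P$. Its derivative $\dot P$ solves a homogeneous Lyapunov differential equation with $\dot P(0)\succ0$, so $\dot P\succ0$.

At a first time when $x^\top Px=V(x)$ for some $x\neq0$, we would have $2Px=\nabla V(x)$. Then (6) would give $x^\top\dot Px\le0$, which is impossible. Hence $P$ is bounded and increases to a limit $P\succ0$ with $\mathcal H(x,2Px)=-\epsilon|x|^2$. Step 5, applied to $x^\top Px$ with $\beta=0$, gives a linear feedback with gain matrix in $\mathcal K$ that satisfies (5). Thus $\gamma_{\rm lin}\le\gamma$. ∎

**Remark 1** *(Quadratic certificates):* For $p=1$, no quadratic $V$ satisfies (6) with $\gamma<\gamma_{\rm lin}$. Indeed, evaluating (6) at $x$ and $-x$ gives the same inequality with $\mathcal U$ replaced by $\ker L^\top$, and Step 5 then produces a linear gain. The single-constraint improvements below therefore need nonquadratic certificates. •

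## IV. Bounds from the Positive Real Axis

In this section we assume that $L^\top\mu>0$ entrywise for some $\mu$. This holds whenever $L$ has independent columns. Let $R(w)$ be the minimum-norm solution of $L^\top R\ge(L^\top w)_+$. The map $R$ is continuous and positively homogeneous, and we set
$$\kappa=\max_{|w|=1}|R(w)|.$$
Then $1\le\kappa<\infty$, and $\kappa=1$ for a single constraint.

**Lemma 4** *(Positive multipliers):* Let $K\in\mathcal K$ and $D=1+\hat\nu$, where $\nu$ is a finite nonnegative measure on $(0,\infty)$. If $D(s)(sI-A_K)^{-1}B$ extends to a bounded analytic function on $\operatorname{Re}s>0$, then $\gamma^\star\le\kappa\|DS_K\|_\infty$.

*Proof.* Put $\mu=(R(w)-w)+\nu*R(w)$. This is causal, and both terms lie in $\mathcal U$. Then $f$ is the output of $D$ with input $R(w)$. By (3), the transfer functions from $R(w)$ to $x$ and $v$ are $D(sI-A_K)^{-1}B$ and $DS_K$. The strategy thus has gain $\kappa\|DS_K\|_\infty$, which is at least one since $DS_K\to I$ as $s\to+\infty$. ∎

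We apply the lemma with $D$ a product of Posicast input shapers [14].

**Theorem 5** *(Real-axis bounds):* Let $K\in\mathcal K$ be such that none of the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_K$ lies in $[0,\infty)$. Define
$$\rho=\sup_{\sigma\ge0}|S_K(\sigma)|,\qquad \tau=\sum_{\operatorname{Im}\lambda_k>0}\frac{(\operatorname{Re}\lambda_k)_+}{\operatorname{Im}\lambda_k}.$$
Then $\gamma^\star\le\kappa\,8^ne^{\pi\tau}\rho$. In the scalar case,
$$\rho\le\gamma^\star\le8^ne^{\pi\tau}\rho. \tag{7}$$

*Proof.* Let $\chi(s)=\det(sI-A_K)$, so that $\chi S_K$ is a matrix polynomial of degree $n$. We first bound it by a Bernstein–Walsh argument.

Write $\lambda_k=t_k^2$ with $\operatorname{Im}t_k>0$. The multiset $\{t_k\}$ is invariant under $t\mapsto-\bar t$, so $|\chi(t^2)|=\prod_k|t+t_k|^2$ for real $t$. The function $(\chi S_K)(t^2)/\prod_k(t+t_k)^2$ is bounded and analytic in the upper half-plane, and has norm at most $\rho$ on the real line. The maximum principle and $|t+t_k|^2\le2(|t|^2+|\lambda_k|)$ give
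$$|\chi(s)S_K(s)|\le2^n\rho\prod_k(|s|+|\lambda_k|),\qquad s\in\mathbb C. \tag{8}$$

For each eigenvalue $\lambda=a+jb$ with $b>0$, put
$$D_\lambda(s)=1+e^{\pi a/b}e^{-\pi s/b}=1-e^{-\pi(s-\lambda)/b}.$$
This vanishes at $\lambda$ and $\bar\lambda$. Let $D$ be the product of these factors, with multiplicity. Since $D/\chi$ has only negative real poles, Lemma 4 applies.

Fix $\omega\ge0$, and let $\Delta=|j\omega-\lambda|$ and $E=e^{\pi a_+/b}$. The two expressions for $D_\lambda$ give $|D_\lambda(j\omega)|\le E\min\{2,\pi\Delta/b\}$. Also $\omega+|\lambda|\le|\omega-b|+|a|+2b\le\sqrt2\Delta+2b$. Therefore
$$|D_\lambda(j\omega)|\,\frac{\omega+|\lambda|}{|j\omega-\lambda|}\le(2\sqrt2+2\pi)E.$$
For an eigenvalue with $\operatorname{Im}\lambda\le0$, we have $(\omega+|\lambda|)/|j\omega-\lambda|\le\sqrt2$. Since $\sqrt2(2\sqrt2+2\pi)<16$, the product of all these bounds is at most $4^ne^{\pi\tau}$. By (8), conjugate symmetry, and the maximum principle, $\|DS_K\|_\infty\le8^ne^{\pi\tau}\rho$. This proves the upper bound.

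In the scalar case, take a strategy with gain $\gamma$ as in Lemma 1, and let $w=e^{-\sigma t}$ with $\sigma>0$. Since $f\ge w$, we have $\hat f(\sigma)=\langle f,w\rangle\ge\|w\|^2$. Moreover, $|\hat v(\sigma)|=|\langle v,w\rangle|\le\gamma\|w\|^2$. By (3), $\hat v(\sigma)=S_K(\sigma)\hat f(\sigma)$, so $|S_K(\sigma)|\le\gamma$. ∎

For a minimum-phase scalar problem, $\tau=0$, and Theorem 5 gives the comparison
$$\gamma_{\rm lin}=\sup_{\operatorname{Re}s\ge0}|S_K(s)|,\qquad \sup_{\sigma\ge0}|S_K(\sigma)|\le\gamma^\star\le8^n\sup_{\sigma\ge0}|S_K(\sigma)|.$$
Thus, in fixed dimension, a resonance of the CBF internal dynamics limits nonlinear controllers only to the extent that it is visible on the real axis. For integrator chains, no limitation remains.

**Proposition 6** *(Integrator chains):* In the scalar case, if $A$ is nilpotent and $A_K$ is Hurwitz, then $\gamma^\star=1$.

*Proof.* For small $\delta>0$, the polynomial $\chi(s-\delta)$ is Hurwitz and so has positive coefficients. Hence
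$$D(s)=\frac{\chi(s)}{(s+\delta)^n}=1+\sum_{k=1}^n\frac{a_k}{(s+\delta)^k},\qquad a_k>0.$$
Lemma 4 applies, and $DS_K=s^n/(s+\delta)^n$ has norm one. ∎

## V. Lower Bounds and Exact Values

We now show that both exponential factors in (7) are needed. Our examples use the following realization. Given a single-input system $\dot z=A_1z+bv$ with $A_1$ Hurwitz, and a row vector $K_1$, append one state:
$$\dot\psi=-\psi+K_1z+v,\qquad h=\psi+1. \tag{9}$$
With slope one, (2) reads $u+K_1z+1\ge0$. The augmented matrix $A$ is Hurwitz, $K=[K_1\ \ 0]$, and
$$A_K=\operatorname{blkdiag}(A_1-bK_1,-1),\qquad S_K(s)=\frac{\det(sI-A_1)}{\det(sI-A_1+bK_1)}.$$

### A. Nonminimum-phase constraints

**Theorem 7** *(Exact cost of a pair of unstable zeros):* Let $\tau>0$. In (9), take a planar system such that $A_1$ has eigenvalues $-\tau\pm j$ and $A_1-bK_1$ has eigenvalues $\tau\pm j$. Then $\gamma_{\rm lin}=\infty$ and
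$$\gamma^\star=\sqrt{1+e^{2\pi\tau}}.$$

*Proof.* The unique gain in $\mathcal K$ is not stabilizing, so $\gamma_{\rm lin}=\infty$. Put $E=e^{\pi\tau}$ and take a strategy as in Lemma 1. We have $\hat f=\hat v/S_K$, where $1/S_K$ is stable, has modulus one on the imaginary axis, and vanishes at $\tau\pm j$. Hence $\|f\|=\|v\|$, and $f$ is orthogonal to $y(t)=e^{-\tau t}\sin t$.

Choose $w=y_+$, and note that $\|w\|=E\|y_-\|$. Let $f_1$ and $f_2$ be the restrictions of $f$ to $\{y>0\}$ and $\{y<0\}$. Since $f\ge w$, we have $\|f_1\|\ge\|w\|$ and
$$\|f_2\|\,\|y_-\|\ge\langle f,y_-\rangle=\langle f,y_+\rangle\ge\|w\|^2.$$
Thus $\|v\|^2\ge(1+E^2)\|w\|^2$.

Conversely, given any $w$, extend all signals by zero to $t<0$ and define recursively
$$r(t)=\big(w(t)-Er(t-\pi)\big)_+,\qquad f(t)=r(t)+Er(t-\pi).$$
Then $f(t)=\max\{w(t),Er(t-\pi)\}$, so $\mu=f-w$ is causal and nonnegative. Since $0\le r\le w_+$, we have $f(t)^2\le w(t)^2+E^2w(t-\pi)^2$. In $\hat f=(1+Ee^{-\pi s})\hat r$, the first factor cancels both unstable poles of (3). Hence the gain from $w$ to $x$ is finite, and $\|v\|^2=\|f\|^2\le(1+E^2)\|w\|^2$. ∎

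Here $n=3$ and $\rho=(\tau+\sqrt{1+\tau^2})^2$. Letting $\tau\to\infty$ shows that the constant $\pi$ in (7) cannot be lowered. The example also quantifies [1, Remark 3]: safe stabilizing nonlinear feedback exists, but its sensitivity is exponentially large in $\tau$.

### B. Lightly damped constraints

Our remaining lower bounds come from nonnegative trigonometric polynomials.

**Lemma 8** *(Nonnegative test signals):* In the scalar case, let $A$ be Hurwitz, $\gamma^\star<\infty$, and $F=1/S_K$. Every nonnegative finite sum $y(t)=\sum_\omega y_\omega e^{j\omega t}$ with real frequencies satisfies
$$\sum_\omega|y_\omega|^2\le(\gamma^\star)^2\sum_\omega|F(j\omega)|^2|y_\omega|^2.$$

*Proof.* Take a strategy with gain $\gamma$ as in Lemma 1, and let $w=y\mathbf 1_{[0,T]}$. Since $Fv=f\ge w\ge0$, Parseval's identity gives
$$\|w\|^2\le\langle w,Fv\rangle\le\frac1{2\pi}\int_{\mathbb R}|\hat w|\,|F|\,|\hat v|\,d\omega\le\gamma\|Fw\|\,\|w\|.$$
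The signal $Fw$ differs from the steady-state response to $y$, truncated to $[0,T]$, by transients whose energy is bounded in $T$. Divide $\|w\|^2\le\gamma^2\|Fw\|^2$ by $T$, and let $T\to\infty$ and then $\gamma\downarrow\gamma^\star$. ∎

Fix $M>1$, $\zeta>0$, and a set $\Omega=\{\omega_1,\dots,\omega_N\}$ of distinct positive frequencies. Let $J$ be block diagonal with blocks $\omega_k\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and let $b$ have blocks $(\sqrt{\omega_k},0)^\top$. In (9), take
$$A_1=J-\zeta Mbb^\top,\qquad K_1=-\zeta(M-1)b^\top. \tag{10}$$
Both $A_1$ and $A_1-bK_1=J-\zeta bb^\top$ are Hurwitz by LaSalle's principle. Moreover, $n=2N+1$ and
$$S_K=\frac{1+\zeta MG}{1+\zeta G},\qquad G(s)=\sum_{k=1}^N\frac{\omega_ks}{s^2+\omega_k^2}.$$
On the imaginary axis $G$ is purely imaginary, with poles at $\pm j\omega_k$. Hence $\gamma_{\rm lin}=M$.

**Theorem 9** *(An exponential factor is necessary):* For every $N\ge1$, $\theta\in[0,\pi/2)$, and $\delta\in(0,1)$, there is a system (9)–(10) with
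$$\sup_{|\arg s|\le\theta}|S_K(s)|\le1+\delta\qquad\text{and}\qquad\gamma^\star\ge(1-\delta)(3/2)^{(n-1)/4}.$$

*Proof.* On the sector, $\operatorname{Re}(s/\omega_k+\omega_k/s)\ge2\cos\theta$. Hence $\operatorname{Re}G\ge0$ and $|G|\le N/(2\cos\theta)$. For every $\Omega$, this gives
$$|S_K(s)|\le1+\frac{\zeta MN}{2\cos\theta}. \tag{11}$$

Take $\omega_k=\Lambda^k$ with $\Lambda\ge3$, and consider the Riesz product [15]
$$y(t)=\prod_{k=1}^N(1+\cos\omega_kt)\ge0.$$
Its frequencies $\sum_ke_k\Lambda^k$, with $e_k\in\{0,\pm1\}$, are distinct. Thus $y_0=1$ and $\sum_\omega|y_\omega|^2=(3/2)^N$.

Fix $M$ and $\zeta$, and let $\Lambda\to\infty$. Each nonzero frequency has the form $\omega=\pm\omega_k(1+O(1/\Lambda))$ for some $k$. There, the $k$-th term of $G(j\omega)$ is infinite or tends to infinity, and the other terms tend to zero. So $F(j\omega)\to1/M$, whereas $F(0)=1$. Lemma 8 gives
$$\liminf_{\Lambda\to\infty}(\gamma^\star)^2\ge\frac{(3/2)^N}{1+M^{-2}(3/2)^N}.$$
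Choose $M$ large, then $\zeta$ small according to (11), and finally $\Lambda$ large. ∎

Theorems 5 and 9 answer Problem 2 for minimum-phase scalar problems, up to the base of the exponential. For odd $n\ge3$, the supremum of $\gamma^\star/\rho$ lies between $(3/2)^{(n-1)/4}$ and $8^n$. The lower bound holds for stable plants, and it persists when the real axis is replaced by any sector narrower than the half-plane.

If the frequencies are held fixed while $\zeta\to0$, the optimum can be found exactly. Define
$$\vartheta(\Omega)=\sup_{\varphi\neq0}\frac{\operatorname{av}(\varphi_+^2)}{\operatorname{av}(\varphi^2)},$$
where $\varphi$ ranges over real trigonometric polynomials with frequencies in $\pm\Omega$.

**Theorem 10** *(Exact value for light damping):* For the system (9)–(10) with $\Omega$ and $M$ fixed,
$$\lim_{\zeta\to0}\gamma^\star=\Gamma:=\big(1-\vartheta(\Omega)(1-M^{-2})\big)^{-1/2}.$$
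For small $\zeta$, the filter (4) with the linear nominal controller $k_{\rm nom}=-\zeta(M^2-M)b^\top z$ renders the origin GES, and its gain tends to $\Gamma$.

*Proof.* Let $y\ge0$ be a nonzero trigonometric polynomial, and let $y^\Omega$ be its part with frequencies in $\pm\Omega$. We have $F(j\omega)=1/M$ on $\pm\Omega$, and $F(j\omega)\to1$ elsewhere as $\zeta\to0$. Lemma 8 gives
$$\limsup_{\zeta\to0}(\gamma^\star)^{-2}\le1-(1-M^{-2})\frac{\operatorname{av}((y^\Omega)^2)}{\operatorname{av}(y^2)}. \tag{12}$$
Given $\varphi$, the Weierstrass theorem provides nonnegative polynomials $y$ in $\varphi$ that converge uniformly to $\varphi_+$. By Cauchy–Schwarz, the fraction in (12) is at least
$$\frac{\operatorname{av}(y\varphi)^2}{\operatorname{av}(y^2)\operatorname{av}(\varphi^2)}\longrightarrow\frac{\operatorname{av}(\varphi_+^2)}{\operatorname{av}(\varphi^2)}.$$
Hence $\liminf_{\zeta\to0}\gamma^\star\ge\Gamma$.

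For the converse we use averaging. Fix $\gamma>\Gamma$, so that $c_\gamma(1-M^{-2})\vartheta(\Omega)<1$. With $a=M^2-M$ and $\eta=b^\top z$, the filter is
$$u=\max\{-\zeta a\eta,\ \zeta(M-1)\eta-1\}.$$
It satisfies $0\le u+\zeta a\eta\le\zeta(M^2-1)\eta_+$. Since $2aM+a^2=M^2(M^2-1)$,
$$\frac d{dt}\big(\zeta a|z|^2\big)+v^2=-\zeta^2M^2(M^2-1)\eta^2+(u+\zeta a\eta+w)^2\le\zeta^2g(z)+\gamma^2w^2,$$
where $g(z)=M^2(M^2-1)\big[c_\gamma(1-M^{-2})\eta_+^2-\eta^2\big]$.

The function $\varphi(t)=b^\top e^{Jt}z$ has frequencies in $\pm\Omega$, and $\operatorname{av}(\varphi^2)=\frac12\sum_k\omega_k|z_k|^2$, where $z_k$ are the blocks of $z$. So the time average of $g(e^{Jt}z)$ is at most a negative multiple of $|z|^2$. The finite-time averages are uniformly Lipschitz on the unit sphere and therefore converge uniformly there. Thus there are $T,\delta>0$, independent of $\zeta$, with
$$\frac1T\int_0^Tg(e^{Jt}z)\,dt\le-2\delta|z|^2.$$

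Let $Y(z)=\int_0^T(1-t/T)g(e^{Jt}z)\,dt$. This function is $C^1$ and positively homogeneous of degree two. Integration by parts gives $\nabla Y^\top Jz\le-g(z)-2\delta|z|^2$. For small $\zeta$, the function $V=\zeta a|z|^2+\zeta^2Y$ is positive definite. Since $\dot z=Jz+bw+O(\zeta|z|)$, there is a constant $C$ such that, for small $\zeta$,
$$\dot V+v^2\le\gamma^2w^2-2\delta\zeta^2|z|^2+C\zeta^3|z|^2+C\zeta^2|z||w|\le(\gamma^2+C\zeta)w^2-\delta\zeta^2|z|^2.$$
The remaining state $\psi$ is a stable filter of $z$ and $v$. Hence the origin is GES, and the filter is a safe strategy with gain $\sqrt{\gamma^2+C\zeta}$. Let $\zeta\to0$ and then $\gamma\downarrow\Gamma$. ∎

**Remark 2** *(Arithmetic of the resonances):* If the frequencies are rationally independent, then $\varphi$ and $-\varphi$ have the same distribution by Weyl's equidistribution theorem. So $\vartheta=1/2$ and
$$\Gamma=\sqrt{2/(1+\gamma_{\rm lin}^{-2})}<\sqrt2,$$
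whatever the number and height of the peaks.

If instead $\omega_k=k$, Fejér's kernel gives $\varphi=2\sum_{k=1}^N(1-\frac k{N+1})\cos kt\ge-1$ with $\operatorname{av}(\varphi^2)\ge N/2$. Then $\vartheta\ge1-2/N$ and $\Gamma\ge(2/N+M^{-2})^{-1/2}$, which is of order $\sqrt n$ for large $M$.

This order is the largest possible. Indeed, $|y_\omega|\le y_0$ for $y\ge0$, so the fraction in (12), and hence $\vartheta$, is at most $2N/(2N+1)$. Therefore $\Gamma\le\sqrt n$. By Theorem 9, the limit in Theorem 10 need not be uniform in $\Omega$. •

## VI. Numerical Example

Consider the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=v$, with $h=x_1+2\zeta x_2+x_3+1$, $\zeta>0$, and slope one. The only safe linear gain is $K=[1,\ 1+2\zeta,\ 1+2\zeta]$, and
$$S_K(s)=\frac{s^3}{(s+1)(s^2+2\zeta s+1)}.$$
Hence $\gamma_{\rm lin}\ge|S_K(j)|=1/(2\sqrt2\zeta)$, whereas $\gamma^\star=1$ by Proposition 6. The ratio $\gamma_{\rm lin}/\gamma^\star$ is therefore unbounded already for $n=3$.

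The gap appears in the actual gain margins as well. By the Routh test, $A-gBK$ is Hurwitz exactly when $g>(1+2\zeta)^{-2}$. For $\zeta=0.01$, we have $\gamma_{\rm lin}>35$, and a 4% loss of actuator gain destabilizes the linear loop. Theorem 2 with $\gamma=1.1$ provides a safety filter for the same constraint under which the origin remains GES for every time-varying gain in $[0.53,\,11]$.

For an explicit controller, take (10) with $N=1$, $\omega_1=1$, and $M=10$. The filter of Theorem 10 is $u=\max\{-90\zeta\eta,\ 9\zeta\eta-1\}$. Its active mode has sensitivity peak $10$, but the gain of the filtered loop tends to $\sqrt{2/1.01}\approx1.41$ as $\zeta\to0$. No safe strategy has a smaller limit.

## VII. Conclusions

We have compared the margins of the safe linear gains of [1] with those of all causal controllers obeying the same HOCBF constraints. The linear optimum cannot be improved for box constraints. For a one-sided constraint it can be improved by an arbitrarily large factor, and safety filters approach the best value. With one input and one minimum-phase constraint, that value is determined by the positive real axis up to a factor that is necessarily exponential in the dimension.

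The exact base of this exponential, which lies between $(3/2)^{1/4}$ and $8$, remains open. So do a matching lower bound for several inputs and the efficient computation of the nominal controller in Theorem 2.
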